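\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hs}{\mathfrak{h}_{\rm s}}
\newcommand{\ov}{\mathrm{ov}}

\begin{document}

\title{Time-Uniform Filter Approximation for Quantum Systems with a Gaussian Bath and Residual Dephasing Under Measurement-Based Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic equations for continuously measured non-Markovian quantum systems contain a memory term that has to be approximated before they can be used for feedback. One then needs to know whether the approximate equation produces density operators and whether its error stays small over long times. This paper answers both questions for a finite-dimensional system that is coupled with arbitrary strength to a Gaussian bosonic bath and controlled by feedback of homodyne records. The system is required to undergo some unmonitored dephasing, however weak, along each operator that couples it to the bath, as happens when these operators are measured inefficiently. First, any approximation of the bath correlation function with $L^1$ error at most a quarter of the dephasing rate gives a valid filter. Its time-averaged mean square error in the measured signal is at most quadratic in the $L^1$ and $L^2$ errors, for every feedback law and every horizon. Second, suppose that the controlled system without the bath is mixing, and that the correlation function and its derivative are $O(t^{-1-s})$ with $s>1/2$. Then the last $W$ time units of the record and controls determine the conditional state with expected error $O(W^{1/2-s}\log^s W)$, uniformly in time. Under the same conditions, periodically restarted finite-dimensional Markovian embeddings track the conditional state to any accuracy, and for constant coefficients the unconditional state relaxes to a unique limit. The results cover the inefficiently monitored Ohmic spin-boson model with persistent tunneling, at zero temperature and every coupling strength.
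\end{abstract}

\section{Introduction}
Measurement-based quantum feedback rests on the quantum filter, which computes the state of a system conditioned on a continuous measurement record \cite{BvH08,BG09}. In the standard theory the environment has no memory. When it does have memory, a common remedy is to couple the system of interest, called the {\em principal system}, to an auxiliary system so that the two together are Markovian. For a Gaussian bosonic bath the auxiliary is usually a set of pseudomodes whose correlation function is fitted to that of the bath \cite{TSHP18}.

Starting from such a Markovian embedding, Nurdin \cite{Nurd25} derived a stochastic Nakajima-Zwanzig equation in which the environment enters the filter through a memory term. The equation was extended to feedback of the record in \cite{Nurd26}, where physical realizability and approximation of the memory term are posed as open problems. An approximate equation need not preserve positivity. Its errors may also accumulate, and a feedback loop is meant to run indefinitely. Even the loss of dependence on the initial state of the environment is obtained in \cite{Nurd25} only under a stability hypothesis. The same concerns apply to the embedding itself, which for a continuum bath is already an approximation.

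For the unconditional state, the effect of an error $\Delta$ in the bath correlation function has been bounded in \cite{MSHP17,LL24,HZPL24}. These bounds need no dephasing or mixing, but they grow with time, as $e^{ct\|\Delta\|_{L^1}}-1$. Relaxation of a small system in a bosonic bath was proved at weak coupling in, e.g., \cite{JP96,DK13}. Stability of quantum filters has been studied for finite-dimensional Markov models \cite{vH09,Rouc11}. We are not aware of a time-uniform result for the filter of a system strongly coupled to a continuum bath.

This paper obtains such results for diffusive measurements, when the principal system undergoes unmonitored dephasing at some rate $\gamma>0$ along the bath coupling operators. Theorem \ref{thm:robust} shows that every error with $\|\Delta\|_{L^1}\le\gamma/4$ leaves the filter physical. It also gives a relative entropy rate bound whose constants do not depend on the feedback law, the dimension or the coupling strength. The main result is Theorem \ref{thm:fading}. If the system without the bath is mixing and the integrated tail of the bath correlations is square integrable, then the filter has fading memory at every coupling strength, uniformly in time. Under these conditions, Theorem \ref{thm:embedding} shows that restarted finite-dimensional embeddings of the type used in \cite{Nurd26} remain accurate forever, and Theorem \ref{thm:relax} gives relaxation when the coefficients are constant.

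The proofs use feedback as a tool. We show that a small change of a Gaussian bath is exactly equivalent to a hidden classical feedback loop built from the dephasing channel. A chain of such changes allows the past of the bath to be cut from its future at a bounded cost. Related stochastic representations of Gaussian baths appear in \cite{SG02,DF14,LLLC23}. Measurement and feedback were used to simulate an interaction in \cite{KTM14}, and classical simulation was used to bound distinguishability in \cite{DKG12}. The removal of the influence of the past by Girsanov's theorem comes from the ergodic theory of stochastic PDEs \cite{EMS01}, and our decay condition is the analogue of square summability of variations for classical chains \cite{JO03}. A balance between memory truncation and contraction similar to ours occurs for classical discrete-time filters in \cite{LK26}.

The paper is organized in the following way. Section \ref{sec:model} describes the model and Section \ref{sec:filter} its filtering equations. Section \ref{sec:hidden} compares different baths. Section \ref{sec:main} contains the main results, followed by a discussion that verifies the assumptions for the spin-boson model and shows that dephasing cannot simply be omitted. Section \ref{sec:conclusion} concludes with open problems.\\

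\noindent\textbf{Notation.} The Euclidean norm of a vector and the Frobenius norm of a matrix are written $|\cdot|$, the operator norm $\|\cdot\|$ and the trace norm $\|\cdot\|_1$. Real and imaginary parts of matrices are taken entrywise. For a self-adjoint operator $A$, $A_\pm$ are its positive and negative parts. For positive matrices, $D(A\|B)=\Tr A(\log A-\log B)$. We put $\mathcal{D}[L]\rho=L\rho L^\dag-\frac12\{L^\dag L,\rho\}$, and $\mathcal{I}$ is the identity superoperator. $\Gamma(\mathfrak{k})$ is the boson Fock space over a separable Hilbert space $\mathfrak{k}$, with vacuum $\Omega$ and annihilation operators $a(g)$.

\section{Quantum non-Markovian model}
\label{sec:model}
The principal system has a Hilbert space $\hs$ of dimension $d<\infty$. It produces $n_{\rm p}\ge0$ homodyne records $Y=(Y_1,\ldots,Y_{n_{\rm p}})$ with filtration $\mathcal{Y}_t$. Under the reference probability $\mathbb{Q}$, $Y$ is a standard Wiener process. A {\em feedback law} consists of a Hamiltonian $H(t)$ and probe coupling operators $L_k(t)$ on $\hs$ that are bounded, progressively measurable functionals of $Y$. This includes adaptive homodyne detection and controllers with unlimited memory. Define
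\begin{align}
\mathcal{L}(t)\rho&=-i[H(t),\rho]+\sum_{k=1}^{n_{\rm p}}\mathcal{D}[L_k(t)]\rho+\mathcal{L}_{\rm u}\rho+\gamma\sum_{j=1}^{n_{\rm b}}\mathcal{D}[S_j]\rho,\label{eq:L}\\
\mathcal{G}_k(t)\rho&=L_k(t)\rho+\rho L_k(t)^\dag.\notag
\end{align}
Here $\mathcal{L}_{\rm u}$ is a fixed Lindblad generator, possibly zero, and the $S_j$ are self-adjoint with $\sum_jS_j^2\le I$. Except in Example \ref{ex:dark}, we assume throughout that $\gamma>0$.

\begin{example}
\label{ex:probe}
Suppose that each $S_j$ is probed with strength $\kappa>0$, efficiency $\eta<1$ and local oscillator phase $\theta_j(t)$. Then \eqref{eq:L} holds with $L_j(t)=\sqrt{\eta\kappa}\,e^{i\theta_j(t)}S_j$ and $\gamma=(1-\eta)\kappa$.
\end{example}

The same operators $S_j$ couple the principal system to a bath on $\Gamma(\mathfrak{k})$. In the interaction picture of the bath, the coupling is
$$
V(t)=\sum_{j=1}^{n_{\rm b}}S_j\otimes\big(a(g_j(t))+a^\dag(g_j(t))\big),
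$$
where the $g_j$ are bounded measurable $\mathfrak{k}$-valued functions. The initial state is $\rho_0\otimes|\Omega\rangle\langle\Omega|$. Thermal baths take this form after the usual doubling of modes.

A {\em kernel} is a bounded measurable $n_{\rm b}\times n_{\rm b}$ matrix function with $G(u,t)=G(t,u)^\dag$. It is {\em physical} if $G_{jk}(t,u)=\langle g_j(t),g_k(u)\rangle$ for some $g_j$ as above. Taking direct sums shows that nonnegative combinations of physical kernels are physical. A {\em correlation function} $C$ is a kernel of the form $C(t-u)$. The true bath has a physical correlation function $C$, whose size is not restricted.

\section{Quantum filtering equations}
\label{sec:filter}
Attach an independent Wiener process to each Lindblad operator in \eqref{eq:L}, using $Y_k$ for $L_k$. Let $M_{t,u}$ be the propagator of the linear stochastic Schr\"odinger equation without the bath \cite{BG09}. It preserves the mean square norm. With the bath, the solution is
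\begin{equation}
\psi_t=\sum_{n\ge0}(-i)^n\int_{0<t_1<\cdots<t_n<t}M_{t,t_n}V(t_n)M_{t_n,t_{n-1}}\cdots V(t_1)M_{t_1,0}\psi_0\,d^nt.\label{eq:dyson}
\end{equation}
If $\psi_0$ is a unit vector with at most $N$ quanta, the $n$-th term has root mean square norm at most $(c_gt)^n\sqrt{(N+n)!}/n!$, where $c_g$ does not depend on the feedback law. So the series converges, also after multiplication by any power of the number operator. Since $V(t)$ is symmetric, It\^o's formula shows that $\|\psi_t\|^2$ is the usual exponential martingale, with bounded integrand. Hence \eqref{eq:dyson} extends isometrically to all initial vectors, and evolutions over consecutive intervals compose.

The {\em linear filter} $\sigma^G_t$ is obtained from $|\psi_t\rangle\langle\psi_t|$ by tracing out the bath and taking $\EQ[\,\cdot\mid\mathcal{Y}_t]$. Mixed initial states are treated by linearity. The law $\PP^G$ of the record has density $\Tr\,\sigma^G_t$ on $\mathcal{Y}_t$, and the conditional state is $\varrho^G_t=\sigma^G_t/\Tr\,\sigma^G_t$.

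Let $\Phi_{t,u}$ be the propagator of the linear filter without the bath,
$$
d\Phi_{t,u}=\mathcal{L}(t)\Phi_{t,u}\,dt+\sum_k\mathcal{G}_k(t)\Phi_{t,u}\,dY_{k,t},\qquad\Phi_{u,u}=\mathcal{I}.
$$
For labels $e=(j,\pm)$ put $\mathcal{S}_{j,+}\rho=-iS_j\rho$ and $\mathcal{S}_{j,-}\rho=i\rho S_j$. For $t>u$ put
$$
G^{(j,\cdot)(k,\pm)}(t,u)=\mathrm{Re}\,G_{jk}(t,u)\pm i\,\mathrm{Im}\,G_{jk}(t,u),
$$
which does not depend on the first sign. Wick's theorem applied to \eqref{eq:dyson} gives
\begin{align}
\sigma^G_t=\sum_{n\ge0}\sum_{e_1,\ldots,e_{2n}}\int_{0<t_1<\cdots<t_{2n}<t}&\ \sum_\pi\prod_{\{l<l'\}\in\pi}G^{e_{l'}e_l}(t_{l'},t_l)\notag\\
&\times\Phi_{t,t_{2n}}\mathcal{S}_{e_{2n}}\cdots\Phi_{t_2,t_1}\mathcal{S}_{e_1}\Phi_{t_1,0}\rho_0\,d^{2n}t,\label{eq:wick}
\end{align}
where $\pi$ runs over the pairings of $\{1,\ldots,2n\}$. By the moment bounds for linear SDEs, on a finite time interval the $n$-th term is $O(c^n/n!)$ in $L^2(\mathbb{Q})$ for some $c$. We therefore use \eqref{eq:wick} to define $\sigma^G_t$ for every kernel, physical or not.

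Separating the last integration gives $\sigma^G_t=\Phi_{t,0}\rho_0+\int_0^t\Phi_{t,u}\tilde z_u\,du$. Here $\tilde z$ is adapted, and it is traceless because $\mathcal{S}_{j,+}+\mathcal{S}_{j,-}$ is a commutator. As long as $\Tr\,\sigma^G_t>0$, we obtain
\begin{equation}
d\varrho^G_t=(\mathcal{L}(t)\varrho^G_t+z_t)\,dt+\sum_k\big(\mathcal{G}_k(t)-m^G_{k,t}\big)\varrho^G_t\,\big(dY_{k,t}-m^G_{k,t}dt\big),\label{eq:sde}
\end{equation}
with $m^G_{k,t}=\Tr(\mathcal{G}_k(t)\varrho^G_t)$ and $z_t=\tilde z_t/\Tr\,\sigma^G_t$. This is the form of the equation in \cite{Nurd26}, and replacing the kernel is a way to approximate the memory signal $z$. For the true kernel $C$ we drop the superscript, and $\E$ is expectation under $\PP=\PP^C$.

\begin{remark}
\label{rem:retained}
Two extensions will be used. First, fixing the record up to some time turns a feedback law into another feedback law, so all estimates may be applied conditionally on the past. Second, the principal system may also be coupled, by a term of the same form as $V(t)$, to further bosonic modes that are not traced out. We call them {\em retained modes}. They may start in a joint state with the principal system. For a finite-rank initial state with a bounded number of quanta, \eqref{eq:wick} acquires additional insertions of this coupling, which take no part in the pairings. The series converges in trace norm by the same estimates.
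\end{remark}

\section{Comparison of baths by hidden feedback}
\label{sec:hidden}
For a kernel $\Delta$ on $[0,T]$ let $k(t,u)=2|\Delta(t,u)|/\gamma$, and define two seminorms by
\begin{align*}
\alpha(\Delta)&=\sup_t\int_0^Tk(t,u)\,du,\\
\beta(\Delta)^2&=\int_0^T\!\!\int_0^Tk(t,u)^2\,du\,dt+2\gamma\int_0^T\Big(\int_0^Tk(t,u)\,du\Big)^2dt.
\end{align*}
A {\em test} is a $\mathcal{Y}_T$-measurable operator $0\le F\le I$ on the principal system and any retained modes. We write $\PP^G(F)=\EQ\Tr(F\sigma^G_T)$.

\begin{lemma}
\label{lem:hidden}
Let $G$ be physical, and let $\Delta$ be a kernel with $\alpha=\alpha(\Delta)\le1/2$ and $\beta=\beta(\Delta)$. There are an extension $\hat\PP$ of $\PP^G$, a random density operator $\hat\varrho$ and a random variable $\Lambda>0$ such that
\begin{equation}
\varrho^G_T=\hat\E[\hat\varrho\mid\mathcal{Y}_T],\qquad\sigma^{G+\Delta}_T=\Tr(\sigma^G_T)\,\hat\E[\Lambda\hat\varrho\mid\mathcal{Y}_T].\label{eq:rep}
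\end{equation}
For $p\ge1$, with $K_p$ depending only on $p$,
\begin{align}
\hat\E[-\log\Lambda]&\le4\beta^2,\label{eq:ent}\\
\|\Lambda\|_{L^p(\hat\PP)}&\le e^{16p\beta^2}&&\text{if }8p\alpha\le1,\label{eq:Lp}\\
\|\Lambda-1\|_{L^p(\hat\PP)}&\le K_p\beta&&\text{if }16p\alpha\le1\text{ and }\beta\le1.\label{eq:Lp1}
\end{align}
The same holds with retained modes, for initial states as in Remark \ref{rem:retained}.
\end{lemma}

\begin{proof}
{\em Step 1: hidden records.} Realize $\gamma\mathcal{D}[S_j]$ by the Lindblad operators $\sqrt{\gamma/2}\,S_j$ and $-i\sqrt{\gamma/2}\,S_j$, with Wiener processes $X_j$ and $U_j$. Thus $X_j$ is a measurement record of $S_j$ and $U_j$ is a random force. Let $\hat\sigma_t$ be the linear filter for the bath $G$ given both $Y$ and $\xi=(X,U)$. Put $d\hat\PP=\Tr(\hat\sigma_T)\,d\mathbb{Q}$ and $\hat\varrho=\hat\sigma_T/\Tr\,\hat\sigma_T$. The first identity in \eqref{eq:rep} is Bayes' formula. By Girsanov's theorem, $\hat I_t=\xi_t-\int_0^t\hat m_u\,du$ is a Wiener process under $\hat\PP$. The $X_j$ component of $\hat m$ is $\sqrt{2\gamma}$ times the conditional mean of $S_j$, and the $U$ components vanish. In particular $|\hat m|^2\le2\gamma$.

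Put $\zeta_{j,\pm}=\sqrt{\gamma/2}\,(U_j\pm iX_j)$. Then $\hat\sigma$ is given by \eqref{eq:wick} with $\Phi$ replaced by a propagator $\hat\Phi$ whose SDE has the additional term $\sum_e\mathcal{S}_e\hat\Phi\,d\zeta_e$. For fixed $Y$, variation of constants gives its Wiener chaos expansion
\begin{equation}
\hat\Phi_{t,u}=\sum_{n\ge0}\sum_{e_1,\ldots,e_n}\int_{u<t_1<\cdots<t_n<t}\Phi_{t,t_n}\mathcal{S}_{e_n}\cdots\mathcal{S}_{e_1}\Phi_{t_1,u}\,d\zeta_{e_1,t_1}\cdots d\zeta_{e_n,t_n}.\label{eq:chaos}
\end{equation}

{\em Step 2: the feedback loop.} For $t>u$ define, in the block order $(X,U)$,
$$
\Sigma(t,u)=\frac2\gamma\begin{bmatrix}0&0\\\mathrm{Im}\,\Delta(t,u)&\mathrm{Re}\,\Delta(t,u)\end{bmatrix},\qquad\Sigma(u,t)=\Sigma(t,u)^\top.
$$
We identify kernels with integral operators. Since $|\Sigma|=k$, the Schur test gives $\|\Sigma\|\le\|k\|\le\alpha$. For each $t$, the Neumann series solves
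$$
\ell(t,u)+\int_0^t\ell(t,v)\Sigma(v,u)\,dv=\Sigma(t,u),\qquad0\le u<t.
$$
Set $\ell(t,u)=0$ for $u\ge t$. The $X$ rows of $\ell$ vanish, and $|\ell|$ is bounded pointwise by the kernel of $\sum_{n\ge1}k^n$, where $k^n$ is the operator power. Consequently
\begin{equation}
\|\ell\|\le2\alpha,\qquad\iint|\ell|^2+2\gamma\int\Big(\int|\ell(t,u)|\,du\Big)^2dt\le4\beta^2.\label{eq:ell}
\end{equation}
The kernel of $(I-\ell)(I+\Sigma)-I$ vanishes for $u<t$. So does that of $(I-\ell)(I+\Sigma)(I-\ell)^*-I$, which is also symmetric and hence zero. Thus $I+\Sigma=(I-\ell)^{-1}(I-\ell^*)^{-1}$, as in Hitsuda's representation \cite{Hits68}. Define
$$
f_t=\int_0^t\ell(t,u)\,d\xi_u,\qquad\mathcal{E}=\int_0^T|f_t|^2dt,\qquad\Lambda=\exp\Big(\int_0^Tf_t^\top d\xi_t-\tfrac12\mathcal{E}\Big).
$$
Under $\mathbb{Q}$, $f$ is Gaussian with bounded variance, so Novikov's criterion on short intervals gives $\EQ\Lambda=1$. Under $\Lambda\mathbb{Q}$, $\xi-\int f\,dt$ is a Wiener process. Hence $\xi$ is centered Gaussian, with covariance $I+\Sigma$ in place of $I$. As $\Sigma$ is Hilbert-Schmidt and $\|\Sigma\|<1$, we have $\EQ\Lambda^2=\det(I-\Sigma^2)^{-1/2}<\infty$. For deterministic $h$,
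$$
\EQ\Big[\Lambda\exp\Big(\int h^\top d\xi-\tfrac12\int|h|^2\Big)\Big]=\exp\big(\tfrac12\langle h,\Sigma h\rangle\big).
$$
Compare powers of $h$ and polarize. This shows that $\EQ[\Lambda\,\cdot\,]$ of an iterated Wiener integral is the sum over all pairings of its differentials, with weight $\Sigma$ for each pair. For $t>u$, the pair $d\zeta_{e,t}\,d\zeta_{e',u}$ has weight $\Delta^{ee'}(t,u)\,dt\,du$, by the definition of $\Sigma$.

Now insert \eqref{eq:chaos} into the series for $\hat\sigma_T$ and apply $\EQ[\Lambda\,\cdot\mid\mathcal{Y}_T]$. This may be done termwise because $\Lambda\in L^2(\mathbb{Q})$ depends on $\xi$ only. The result is the absolutely convergent sum over all pairings in which each pair has either weight $G$ or weight $\Delta$. This sum is $\sigma^{G+\Delta}_T$, which proves \eqref{eq:rep}. Insertions due to retained modes pass through this calculation unchanged.

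{\em Step 3: estimates.} The vector $f$ has only $U$ components and $\hat m$ only $X$ components, so $\log\Lambda=\int f^\top d\hat I-\mathcal{E}/2$. Splitting $d\xi=d\hat I+\hat m\,dt$ in $f$ gives $\mathcal{E}\le2\mathcal{E}_1+2\mathcal{E}_2$, where
$$
\mathcal{E}_1=\int\Big|\int\ell(t,u)\,d\hat I_u\Big|^2dt,\qquad\mathcal{E}_2=2\gamma\int\Big(\int|\ell(t,u)|\,du\Big)^2dt.
$$
By \eqref{eq:ell}, $\hat\E\mathcal{E}_1+\mathcal{E}_2\le4\beta^2$, which gives \eqref{eq:ent}. If $\theta\ge0$ and $32\theta\alpha^2\le1$, then
$$
\hat\E e^{2\theta\mathcal{E}_1}=\det(I-4\theta\ell^*\ell)^{-1/2}\le e^{4\theta\hat\E\mathcal{E}_1},
$$
and so $\hat\E e^{\theta\mathcal{E}}\le e^{16\theta\beta^2}$. The variable $\exp(2p\int f^\top d\hat I-2p^2\mathcal{E})$ has mean at most one. The Cauchy-Schwarz inequality therefore gives $\hat\E\Lambda^p\le(\hat\E e^{2p^2\mathcal{E}})^{1/2}$, and \eqref{eq:Lp} follows.

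Finally, the Burkholder-Davis-Gundy inequality and the equivalence of Gaussian moments give $\|\log\Lambda\|_{L^{2p}}\le K_p(\beta+\beta^2)$. Since $|\Lambda-1|\le(1+\Lambda)|\log\Lambda|$, \eqref{eq:Lp1} follows from \eqref{eq:Lp} with exponent $2p$.
\end{proof}

The first part of the next lemma has no smallness condition. It is the step that gives access to strong coupling.

\begin{lemma}
\label{lem:compare}
Let $G$ be physical.
\begin{enumerate}
\item If $G+\Delta$ is physical and $\alpha(\Delta),\beta(\Delta)\le A$ with $A>0$, then every test satisfies
$$
\PP^{G+\Delta}(F)\le4\,\PP^G(F)^\chi,\qquad\chi=2^{-\lceil16A\rceil}.
$$
This also holds with retained modes, for every initial density operator.
\item If $G+\Delta$ is physical or $\alpha(\Delta)\le1/2$, then for $p\ge1$,
$$
\big(\E^G\|\varrho^G_T-\varrho^{G+\Delta}_T\|_1^p\big)^{1/p}\le K_p\big(\alpha(\Delta)+\beta(\Delta)\big).
$$
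\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=\lceil16A\rceil$. The kernels $G_i=G+i\Delta/N$, $0\le i\le N$, are physical, and consecutive ones differ by at most $1/16$ in both seminorms. By \eqref{eq:rep}, \eqref{eq:Lp} with $p=2$ and the Cauchy-Schwarz inequality, $\PP^{G_{i+1}}(F)\le2\,\PP^{G_i}(F)^{1/2}$. Iteration proves part 1. Both of its sides are continuous in the initial state in trace norm, so the restriction in Remark \ref{rem:retained} can be removed.

For part 2, \eqref{eq:rep} gives $\|\varrho^G_T-\varrho^{G+\Delta}_T\|_1\le2\hat\E[|\Lambda-1|\mid\mathcal{Y}_T]$, and we apply \eqref{eq:Lp1}. If $16p\alpha>1$ or $\beta>1$, the claim is trivial after enlarging $K_p$, because both filters are density operators.
\end{proof}

\section{Main results}
\label{sec:main}
For a correlation function $C'$ that approximates $C$, define $\varepsilon\ge0$ by
\begin{equation}
\varepsilon^2=\frac{16}{\gamma^2}\|C'-C\|^2_{L^2(\mathbb{R})}+\frac{32}{\gamma}\|C'-C\|^2_{L^1(\mathbb{R})}.\label{eq:eps}
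\end{equation}

\subsection{Physical realizability and robustness}

\begin{theorem}
\label{thm:robust}
Let $\gamma>0$, and let $C'$ be a correlation function, not necessarily physical, with $\|C'-C\|_{L^1}\le\gamma/4$. For every feedback law, $\varrho^{C'}_t$ is almost surely a density operator for all $t$. For every $T>0$,
\begin{equation}
\frac12\,\E\int_0^T|m_t-m^{C'}_t|^2dt+\E\,D(\varrho_T\|\varrho^{C'}_T)\le\varepsilon^2T.\label{eq:robust}
\end{equation}
The first term equals the relative entropy of $\PP$ with respect to $\PP^{C'}$ on $\mathcal{Y}_T$.
\end{theorem}

\begin{proof}
For $\Delta=C'-C$ we have $\alpha\le1/2$ and $4\beta^2\le\varepsilon^2T$. By \eqref{eq:rep}, $\sigma^{C'}_T$ is positive with positive trace. This extends to all times simultaneously, because $\sigma^{C'}$ is continuous and its trace is a martingale.

Let $\bar\Lambda=\hat\E[\Lambda\mid\mathcal{Y}_T]=\Tr\,\sigma^{C'}_T/\Tr\,\sigma_T$. Joint convexity of relative entropy gives
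$$
D(\varrho_T\|\varrho^{C'}_T)-\log\bar\Lambda=D(\varrho_T\|\bar\Lambda\varrho^{C'}_T)\le\hat\E[D(\hat\varrho\|\Lambda\hat\varrho)\mid\mathcal{Y}_T]=\hat\E[-\log\Lambda\mid\mathcal{Y}_T].
$$
The two traces are exponential martingales with bounded integrands $m$ and $m^{C'}$, so $\E[-\log\bar\Lambda]$ is the first term of \eqref{eq:robust}. Take expectations and use \eqref{eq:ent}.
\end{proof}

Thus the approximate filter, driven by the true record, predicts the measured signal with time-averaged mean square error at most $2\varepsilon^2$ on every horizon. For the whole state, Pinsker's inequality gives $\E\|\varrho_T-\varrho^{C'}_T\|_1\le\varepsilon\sqrt{2T}$. To remove this growth in time we show that the filter forgets.

\subsection{Fading memory at arbitrary coupling strength}

\begin{assumption}
\label{as:decay}
$C$ is continuous, it is continuously differentiable on $(0,\infty)$, and $|C(t)|+|\dot C(t)|\le\mu(t)$ for $t>0$. Here $\mu:[0,\infty)\to(0,\infty)$ is nonincreasing, and
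$$
\vartheta(r)=\int_r^\infty\mu(t)\,dt,\qquad\Theta(r)=\Big(\int_r^\infty\vartheta(t)^2dt\Big)^{1/2}
$$
are finite for $r\ge0$.
\end{assumption}

\begin{assumption}
\label{as:mix}
The controlled system without the bath is mixing. That is, there are $\tau,c_0>0$ such that for each $u\ge0$, almost surely, all density operators $\rho,\rho'$ satisfy
$$
\EQ\big[\|\Phi_{u+\tau,u}(\rho-\rho')\|_1\mid\mathcal{Y}_u\big]\le2(1-c_0).
$$
\end{assumption}

Assumption \ref{as:decay} holds for $\mu(t)=M(1+t)^{-1-s}$ with any $M>0$ and $s>1/2$. Assumption \ref{as:mix} concerns only a finite-dimensional Markov model, and Proposition \ref{prop:mix} below verifies it for whole classes of feedback laws. From now on $K$ and $c$ denote positive constants that depend only on $d,n_{\rm b},\gamma,\mu,\tau,c_0$.

Cutting the bath has a bounded cost in the following sense. Suppose that $|\Delta(u,v)|\le K\mu(|u-v|)$, and that $\Delta(u,v)=0$ when $u,v<u_0$ and when $u,v\ge u_0+\tau$. If $u$ is at distance $x$ from $[u_0,u_0+\tau]$, then $|\Delta(u,\cdot)|$ has supremum at most $K\mu(x)$ and integral at most $2K\vartheta(x)$. Since $\int_0^\infty(\mu\vartheta+\vartheta^2)<\infty$,
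\begin{equation}
\alpha(\Delta)+\beta(\Delta)\le K,\quad\text{whatever the length of the time interval.}\label{eq:cut}
\end{equation}

Fix $t=t_0+W$ with $t_0\ge0$, and an integer $R$ with $\max(4,\tau)\le R\le W$. Divide $[0,t]$ into the blocks
$$
J_0=[0,t_0),\qquad J_i=[t_0+(i-1)R,\,t_0+iR)\cap[0,t],\quad i\ge1.
$$
The next lemma removes long-range correlations by adding a weak independent bath. Treating the whole past as one block makes the cost independent of $t_0$.

\begin{lemma}
\label{lem:truncate}
Under Assumption \ref{as:decay} there is a physical kernel $\tilde G$ on $[0,t]$ that vanishes on $J_i\times J_{i'}$ whenever $|i-i'|\ge2$, and satisfies
$$
|\tilde G(u,v)|\le K\mu(|u-v|),\qquad\alpha(\tilde G-C)+\beta(\tilde G-C)\le K\sqrt{W/R}\;\Theta(R/2).
$$
\end{lemma}

\begin{proof}
Consider the nonempty cells $O_k=[t_0+k-1,t_0+k)\cap[0,t]$, $k\in\mathbb{Z}$. Call two cells {\em far} if the indices of their blocks differ by at least two. For a far pair $k>l$ we have $k-l>R$ and $k>R$.

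Extend $C$ from $[k-l-1,k-l+1]$ by reflection to a Lipschitz function of period 4, with Fourier series $\sum_nc_ne^{i\pi nx/2}$. Parseval's identity for the derivative and the Cauchy-Schwarz inequality give $\sum_n|c_n|\le K\mu(k-l-1)$. Define a kernel supported on $(O_k\cup O_l)^2$, in the block order $(O_k,O_l)$, by
$$
\sum_ne^{i\pi n(u-v)/2}\begin{bmatrix}|c_n|I&-c_n\\-c_n^\dag&|c_n|I\end{bmatrix}.
$$
It is physical because each matrix is positive semidefinite, and its off-diagonal blocks equal $-C(u-v)$. Let $\tilde G$ be $C$ plus the sum of these kernels over all far pairs. It has the required support.

Put $r_k=\sum_l\mu(|k-l|-1)$, with the sum over cells far from $O_k$. For $u\in O_k$, both the supremum and the integral of $|(\tilde G-C)(u,\cdot)|$ are at most $Kr_k$. Hence $\alpha+\beta\le K(\sum_kr_k^2)^{1/2}$. For $k\le0$ we have $r_k\le\vartheta(R+|k|-1)$, so these cells contribute at most $\Theta(R/2)^2$ to the sum. Each of the at most $W+1$ other cells has $r_k\le2\vartheta(R-1)$, and $R\,\vartheta(R-1)^2\le4\Theta(R/2)^2$. This proves the second bound.

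Outside the far pairs, $\tilde G$ differs from $C$ only inside single cells, and there by at most $K\vartheta(0)$. The first bound follows because $\mu(1)>0$.
\end{proof}

Choose vectors $\tilde g_j(u)$ for $\tilde G$. Let $\mathfrak{k}_i$ be their closed span over $u\in J_i\cup J_{i+1}\cup\cdots$, and put $\mathfrak{m}_i=\mathfrak{k}_i\ominus\mathfrak{k}_{i+1}$. The spaces $\mathfrak{m}_i$ are mutually orthogonal, and
\begin{equation}
\tilde g_j(u)\in\mathfrak{m}_i\oplus\mathfrak{m}_{i+1}\qquad\text{for }u\in J_i.\label{eq:chain}
\end{equation}
At the start of $J_i$, the modes with index below $i$ will never interact again and those with index above $i$ are still in the vacuum. It is therefore enough to keep the state on $\hs\otimes\Gamma(\mathfrak{m}_i)$.

A {\em round} consists of three complete blocks $J_i,J_{i+1},J_{i+2}$ with $i\ge1$. Given the earlier record, the linear filter over a round is a positive linear map $\mathcal{T}$. It takes trace-class operators on $\hs\otimes\Gamma(\mathfrak{m}_i)$ to random trace-class operators on $\hs\otimes\Gamma(\mathfrak{m}_{i+3})$, and $\EQ\Tr\,\mathcal{T}A=\Tr A$.

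The record of a long round may distinguish two initial states almost perfectly, so one cannot expect a trace norm contraction that is uniform in $R$. Instead we use, for self-adjoint $A$,
$$
\Psi(A)=\sqrt{\Tr A_+\,\Tr A_-}.
$$

\begin{lemma}
\label{lem:contract}
Under Assumptions \ref{as:decay} and \ref{as:mix} there is $\lambda\in(0,1)$, depending only on $n_{\rm b},\gamma,\mu,\tau,c_0$, such that $\EQ\Psi(\mathcal{T}A)\le\lambda\Psi(A)$ for every round and every self-adjoint trace-class $A$.
\end{lemma}

\begin{proof}
For random positive operators define the overlap
$$
\ov(\sigma,\sigma')=\min_F\EQ\Tr\big(F\sigma+(I-F)\sigma'\big)=\EQ\big[\Tr\,\sigma-\Tr(\sigma-\sigma')_+\big],
$$
where $F$ runs over tests. It is symmetric, homogeneous and monotone in both arguments, and it does not decrease under a common further evolution. For scalars it is the mean of the minimum.

Let $\rho,\rho'$ be density operators, and put $p=\Tr\,\mathcal{T}\rho$ and $p'=\Tr\,\mathcal{T}\rho'$. We first show that
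\begin{equation}
\EQ\sqrt{pp'}\ge\tfrac12\quad\Longrightarrow\quad\ov(\mathcal{T}\rho,\mathcal{T}\rho')\ge c.\label{eq:dichotomy}
\end{equation}
Regard $\mathfrak{m}_i\oplus\mathfrak{m}_{i+3}$ as retained modes and $\mathfrak{m}_{i+1}\oplus\mathfrak{m}_{i+2}$ as a vacuum bath, with kernel $G_1$. Let $u_0$ be the start of $J_{i+1}$. Let $G_0$ equal $G_1$ when both times are below $u_0$ or both are at least $u_0+\tau$, and zero otherwise. It is physical, since it describes two independent baths. Let $\mathcal{T}_0,p_0,p_0'$ refer to $G_0$.

In a pair of times where the kernel was deleted, the later vector is orthogonal to $\mathfrak{m}_i$ and the earlier one to $\mathfrak{m}_{i+3}$, by \eqref{eq:chain}. So $G_1=\tilde G$ on such pairs, and \eqref{eq:cut} applies to $G_1-G_0$. Lemma \ref{lem:compare}(1), used in both directions, gives
\begin{equation}
\ov(p,p')\le8\,\ov(p_0,p_0')^\chi,\qquad\ov(\mathcal{T}_0\rho,\mathcal{T}_0\rho')\le8\,\ov(\mathcal{T}\rho,\mathcal{T}\rho')^\chi,\label{eq:ov}
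\end{equation}
where $\chi>0$ does not depend on $R$.

In the model $G_0$, the modes that interact before $u_0$ never interact again. On $[u_0,u_0+\tau)$ the principal system evolves by $\Phi$ alone, and afterwards it meets only fresh modes. Let $x,x'$ be the traces of the two linear filters at $u_0$. They are conditional expectations of $p_0,p_0'$, so $\ov(x,x')\ge\ov(p_0,p_0')$. Assumption \ref{as:mix} says that any two normalized states at $u_0$ have conditional overlap at least $c_0$ at $u_0+\tau$. Therefore
$$
\ov(\mathcal{T}_0\rho,\mathcal{T}_0\rho')\ge c_0\,\ov(x,x')\ge c_0\,\ov(p_0,p_0').
$$
The Cauchy-Schwarz inequality gives $(\EQ\sqrt{pp'})^2\le2\,\ov(p,p')$. Together with \eqref{eq:ov}, these bounds prove \eqref{eq:dichotomy}.

Now write $A=a_+\rho-a_-\rho'$ with $a_\pm=\Tr A_\pm$. Since $\Tr(\mathcal{T}A)_+\le a_+p$ and $\Tr(\mathcal{T}A)_-\le a_-p'$,
\begin{equation}
\EQ\Psi(\mathcal{T}A)\le\Psi(A)\,\EQ\sqrt{pp'}\le\Psi(A).\label{eq:nonincrease}
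\end{equation}
If $\EQ\sqrt{pp'}<1/2$, we have a contraction by $1/2$. Otherwise \eqref{eq:dichotomy} gives
$$
\EQ\Tr(\mathcal{T}A)_\pm=a_\pm-\ov(a_+\mathcal{T}\rho,a_-\mathcal{T}\rho')\le a_\pm-c\min(a_+,a_-),
$$
and the Cauchy-Schwarz inequality gives $\EQ\Psi(\mathcal{T}A)\le\sqrt{1-c}\,\Psi(A)$.
\end{proof}

For a kernel $G$, let $\varrho^G_{t|W}$ be the {\em window filter}. This is the filter started at time $t-W$ from $I/d$ with a fresh bath. It uses only the increments of the record and the applied operators $H(u),L_k(u)$ on $[t-W,t]$.

\begin{theorem}
\label{thm:fading}
Let $\gamma>0$ and let Assumptions \ref{as:decay} and \ref{as:mix} hold. There are $K,c>0$, depending only on $d,n_{\rm b},\gamma,\mu,\tau,c_0$, such that for every $\rho_0$ and all $t\ge W\ge1$,
\begin{equation}
\E\|\varrho_t-\varrho^C_{t|W}\|_1\le K\delta(W),\qquad\delta(W)=\inf_{n=1,2,\ldots}\Big(\sqrt n\,\Theta\Big(\frac W{12n}\Big)+e^{-cn}\Big).\label{eq:fading}
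\end{equation}
Here $\delta(W)\to0$ as $W\to\infty$. If $C'$ is any correlation function with $\|C'-C\|_{L^1}\le\gamma/4$, then
\begin{equation}
\E\|\varrho_t-\varrho^{C'}_{t|W}\|_1\le K\big(\delta(W)+\varepsilon\sqrt W\big).\label{eq:reduced}
\end{equation}
The norms of $C'-C$, including those in \eqref{eq:eps}, may be taken over $[-W,W]$.
\end{theorem}

\begin{proof}
Fix $n$, and put $t_0=t-W$, $R=\lfloor W/(3n)\rfloor$ and $\epsilon_n=\sqrt n\,\Theta(W/(12n))$. We may assume that $\epsilon_n\le1$ and $R\ge\max(4,\tau)$, since otherwise $\epsilon_n$ is bounded below and the bound for this $n$ is trivial. Then $R\ge W/(6n)$, and Lemma \ref{lem:truncate} gives a kernel $\tilde G$ within $K\epsilon_n$ of $C$ in both seminorms.

{\em Step 1: comparison of record laws.} For a physical kernel $G$ on $[t_0,t]$, consider the following experiment. Run the true system until $t_0$, reset the principal system to $I/d$, and continue with a fresh bath $G$. The controller is not reset. Call the law of the record $\PP^{\circ G}$. The conditional state at time $t$ is $\varrho^G_{t|W}$.

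Suppose that $G-C$ is at most $K$ in both seminorms. By \eqref{eq:cut}, so is the difference between $C$ and the kernel that equals $C$ on $[0,t_0)^2$, equals $G$ on $[t_0,t]^2$ and vanishes elsewhere. Apply Lemma \ref{lem:compare}(1) to these two kernels, and use the fact that every density operator is at most $d\cdot I/d$. For every event $\mathcal{A}\in\mathcal{Y}_t$ this gives the first of the bounds
\begin{equation}
\PP(\mathcal{A})\le K\,\PP^{\circ G}(\mathcal{A})^\chi,\qquad\PP(\mathcal{A})\le K\,\PP^{\tilde G}(\mathcal{A})^\chi.\label{eq:dominate}
\end{equation}
The second is Lemma \ref{lem:compare}(1) itself. The exponent $\chi\in(0,1]$ has the same dependence as $K$, and the first bound applies to $G=C$ and to $G=\tilde G$.

{\em Step 2: changing the kernel.} Lemma \ref{lem:compare}(2) gives $\E\|\varrho_t-\varrho^{\tilde G}_t\|_1\le K\epsilon_n$. Apply the same lemma on $[t_0,t]$, conditionally on $\mathcal{Y}_{t_0}$, with $p=2/\chi$. Markov's inequality under $\PP^{\circ C}$ and \eqref{eq:dominate} give
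$$
\PP\big(\|\varrho^C_{t|W}-\varrho^{\tilde G}_{t|W}\|_1>x\big)\le K(\epsilon_n/x)^2,\qquad x>0.
$$
Hence $\E\|\varrho^C_{t|W}-\varrho^{\tilde G}_{t|W}\|_1\le K\epsilon_n$. On $[t_0,t]$, both seminorms of $C'-C$ are at most $K\varepsilon\sqrt W$. The same argument therefore gives $\E\|\varrho^C_{t|W}-\varrho^{C'}_{t|W}\|_1\le K\varepsilon\sqrt W$.

{\em Step 3: changing the initial condition.} It remains to bound $\upsilon=\|\varrho^{\tilde G}_t-\varrho^{\tilde G}_{t|W}\|_1$. Let $\sigma,\sigma'$ be the linear filters at time $t$ for the models $\tilde G$ and $\circ\tilde G$, with traces $p,p'$. They arise by the same linear evolution from two $\mathcal{Y}_{t_0}$-measurable positive operators on $\hs\otimes\Gamma(\mathfrak{m}_1)$, each of mean trace one.

For $x\in[0,1]$ put $A_x=x\sigma-(1-x)\sigma'$. The window contains $n$ rounds. The remaining evolution and the final partial trace do not increase the mean of $\Psi$, as in \eqref{eq:nonincrease}. Since $\Psi(A)\le\|A\|_1/2$, Lemma \ref{lem:contract} gives $\EQ\Psi(A_x)\le\lambda^n/2$.

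The function $h(x)=\min(\Tr(A_x)_+,\Tr(A_x)_-)$ is at most $\Psi(A_x)$. It is Lipschitz with constant $p+p'$ and vanishes at $0$ and $1$. At $x=p'/(p+p')$ its value is
$$
h_*=\frac{pp'\,\upsilon}{2(p+p')}\ge\tfrac14\min(p,p')\,\upsilon.
$$
The graph of $h$ therefore lies above a triangle of area $h_*^2/(p+p')$. By the Cauchy-Schwarz inequality,
$$
\EQ[\min(p,p')\,\upsilon]\le4\Big(\EQ[p+p']\;\EQ\int_0^1h(x)\,dx\Big)^{1/2}\le4\lambda^{n/2}.
$$
For $\mathcal{A}=\{\upsilon>\lambda^{n/4}\}$ this gives
$$
\PP^{\tilde G}(\mathcal{A}\cap\{p\le p'\})+\PP^{\circ\tilde G}(\mathcal{A}\cap\{p>p'\})\le4\lambda^{n/4}.
$$
By \eqref{eq:dominate}, $\PP(\mathcal{A})\le K\lambda^{n\chi/4}$, and so $\E\upsilon\le Ke^{-cn}$.

The triangle inequality now proves \eqref{eq:fading} and \eqref{eq:reduced}. Finally, $\delta(W)\to0$ because $\Theta(r)\to0$ as $r\to\infty$.
\end{proof}

\begin{remark}
\label{rem:rates}
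If $\mu(t)=M(1+t)^{-1-s}$ with $s>1/2$, taking $n$ of order $\log W$ gives $\delta(W)=O(W^{1/2-s}\log^sW)$. For small $\varepsilon$, the choice $W=\varepsilon^{-1/s}\log(1/\varepsilon)$ makes \eqref{eq:reduced} of order $\varepsilon^{1-1/(2s)}\sqrt{\log(1/\varepsilon)}$. If $\mu$ decays exponentially, then $\delta(W)=O(e^{-c'\sqrt W})$ for some $c'>0$, and a suitable window makes \eqref{eq:reduced} of order $\varepsilon\log(1/\varepsilon)$.
\end{remark}

\subsection{Finite-dimensional embeddings and relaxation}

\begin{theorem}
\label{thm:embedding}
Let $\gamma>0$, let Assumption \ref{as:decay} hold, and fix $\tau,c_0,\epsilon>0$. There are $W\ge1$ and a finite-dimensional auxiliary system, with a constant joint Hamiltonian $H_{\rm sa}$ and a state $\rho_{\rm a}$, that have the following property. For every feedback law satisfying Assumption \ref{as:mix} with $\tau,c_0$, and every $t_0\ge0$, start the filter of this Markovian embedding at $t_0$ from $(I/d)\otimes\rho_{\rm a}$ and drive it with the true record. Its reduced state $\varrho^{\rm emb}_t$ satisfies
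$$
\E\|\varrho_t-\varrho^{\rm emb}_t\|_1\le\epsilon\qquad\text{for }t_0+W\le t\le t_0+2W.
$$
Thus two copies of this filter, restarted alternately, have expected error at most $\epsilon$ at every time $t\ge W$.
\end{theorem}

\begin{proof}
Choose $W$ with $K\delta(W)\le\epsilon/3$, and note that $\delta$ is nonincreasing. By Bochner's theorem, $C$ is the Fourier transform of a finite positive matrix-valued measure. Discretizing this measure gives the correlation function $C'$ of finitely many oscillators, as close to $C$ as we wish uniformly on $[-2W,2W]$. By \eqref{eq:reduced}, we can make the error of its window filter at most $2\epsilon/3$ for all window lengths in $[W,2W]$. We can also arrange that \eqref{eq:dominate} holds for $G=C'$.

Now compress the oscillator Hamiltonian and the coupling to the states with at most $N$ quanta, and let $\rho_{\rm a}$ be the vacuum. The terms of order at most $N$ in \eqref{eq:dyson} are unchanged. The remaining terms obey the bound stated after \eqref{eq:dyson}, which does not involve the feedback law. So the two linear filters become close in $L^1(\mathbb{Q})$ as $N\to\infty$, uniformly in the feedback law and the past record. Under $\PP^{\circ C'}$, the expected distance between the normalized filters is at most twice this uniform bound. By \eqref{eq:dominate}, it also tends to zero uniformly under $\PP$. Choose $N$ so that it is at most $\epsilon/3$.
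\end{proof}

When $H$ and the $L_k$ are constant, the unconditional state $\rho_t=\E\varrho_t$ is the filter of the model with the same generator $\mathcal{L}$ and no record.

\begin{theorem}
\label{thm:relax}
Let $\gamma>0$, let Assumption \ref{as:decay} hold, and let $H$ and the $L_k$ be constant. Suppose that $e^{t\mathcal{L}}\rho$ converges to the same limit for all density operators $\rho$. Then there is a density operator $\rho_\infty$ such that, for every $\rho_0$,
$$
\|\rho_t-\rho_\infty\|_1\le K\delta(t),\qquad t\ge1.
$$
If $C'$ is physical, satisfies Assumption \ref{as:decay} with the same $\mu$, and $\|C'-C\|_{L^1}\le\gamma/4$, then
$$
\sup_{t\ge0}\|\rho_t-\rho^{C'}_t\|_1\le K\inf_{W\ge1}\big(\delta(W)+\varepsilon\sqrt W\big).
$$
\end{theorem}

\begin{proof}
For the model with no record, Assumption \ref{as:mix} holds when $\tau$ is large. Its window filter is a deterministic state that depends on $W$ but not on $t$ or $\rho_0$. By \eqref{eq:fading}, all states $\rho_t$ with $t\ge W$, from all initial states, lie within $K\delta(W)$ of this state. This proves the first claim. For $t\ge W$, the second claim follows from \eqref{eq:reduced} for $C$ and \eqref{eq:fading} for $C'$. For $t<W$ it follows from Theorem \ref{thm:robust}.
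\end{proof}

\subsection{Discussion}
The constants above are the same for all feedback laws that satisfy Assumption \ref{as:mix} with given $\tau,c_0$. The next proposition gives two such classes. Here $Z$ is the Pauli operator with eigenbasis $|0\rangle,|1\rangle$.

\begin{proposition}
\label{prop:mix}
Suppose that $\sum_k\|L_k(t)\|^2\le\kappa$. Assumption \ref{as:mix} holds in each of the following cases, with $\tau,c_0$ depending only on $\kappa$, $\gamma$ and the constants listed.
\begin{enumerate}
\item $\mathcal{L}_{\rm u}$ is the sum of a Lindblad generator and a reset term $\rho\mapsto\nu(\Tr(\rho)\,\omega-\rho)$, where $\nu>0$ and $\omega$ is any density operator. The Hamiltonian is arbitrary.
\item $d=2$, $n_{\rm b}=1$, $S_1=Z$, $\mathcal{L}_{\rm u}=0$, each $L_k(t)$ is a multiple of $Z$, $\|H(t)\|\le h_1$ and $\mathrm{Re}\langle1|H(t)|0\rangle\ge h_0>0$.
\end{enumerate}
\end{proposition}

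\begin{proof}
Condition on the past and take $u=0$. In both cases $\mathcal{L}$ contains a term $\nu(\mathcal{R}-\mathcal{I})$ with $\mathcal{R}\rho=\sum_i\Tr(P_i\rho)\,\omega_i$. In case 1 there is a single $P_i=I$. In case 2 the term is $\gamma\mathcal{D}[Z]$, with $\nu=2\gamma$ and $P_i=\omega_i=|i\rangle\langle i|$. Let $\Phi'$ be the propagator without this term. Variation of constants gives $\Phi_{\tau,0}\rho\ge\nu e^{-\nu\tau}\int_0^\tau\Phi_{\tau,v}\mathcal{R}\Phi'_{v,0}\rho\,dv$. Hence
\begin{equation}
\ov(\Phi_{\tau,0}\rho,\Phi_{\tau,0}\rho')\ge\nu e^{-\nu\tau}\sum_i\int_0^\tau\EQ\min\big(\Tr P_i\Phi'_{v,0}\rho,\ \Tr P_i\Phi'_{v,0}\rho'\big)\,dv,\label{eq:doeblin}
\end{equation}
and it suffices to bound the right side from below.

In case 1, each trace has mean one and variance at most $e^{4\kappa\tau}-1$. So the expectation in \eqref{eq:doeblin} is at least $1/2$ for small $\tau$.

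In case 2 it suffices to treat orthogonal unit vectors $\phi,\phi'$, labeled so that $|\phi_0|=|\phi'_1|\ge1/\sqrt2$. We have $\Phi'_{v,0}\rho=M_v\rho M_v^\dag$. Write $M_v=M^0_v\tilde M_v$, where $M^0_v$ is the diagonal propagator for $H=0$. Then $d\tilde M_v/dv=-i(M^0_v)^{-1}H(v)M^0_v\tilde M_v$. Put
$$
y_v=i\exp\Big(i\int_0^vH_{11}\Big)\frac{(\tilde M_v\phi)_1}{\phi_0}.
$$
Its derivative is $H_{10}(v)$ times a factor that is close to one when $v$ is small and $M^0_v,\tilde M_v$ are close to $I$. So for small $\tau$, with probability at least $1/2$, we have throughout $[0,\tau]$
$$
\mathrm{Re}\,\dot y_v\ge h_0/2,\qquad|(M_v\phi)_1|\ge|y_v|/2,\qquad|(M_v\phi')_1|\ge1/2.
$$
On this event $|y_v|\ge h_0\tau/8$ on at least half of $[0,\tau]$. This bounds the term $i=1$ in \eqref{eq:doeblin} from below.
\end{proof}

\begin{example}
Consider the spin-boson model at zero temperature with spectral density proportional to $\omega^se^{-\omega/\omega_{\rm c}}$. Then $C(t)=M(1+i\omega_{\rm c}t)^{-1-s}$, where $M>0$ measures the coupling strength. Let $Z$ be probed as in Example \ref{ex:probe}, and let the Hamiltonian be as in Proposition \ref{prop:mix}(2). Theorems \ref{thm:fading} and \ref{thm:embedding} apply for all $M,\kappa>0$, $\eta<1$ and $s>1/2$.

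For constant $H$, Theorem \ref{thm:relax} applies even when $\eta=1$, because a discarded record contributes to the dephasing. In the Ohmic case $s=1$, the spin forgets its initial state with error $O(t^{-1/2}\log t)$ at every coupling. The localization predicted at strong coupling for the unmonitored model \cite{Legg87} therefore does not survive monitoring of any strength.
\end{example}

Mixing of the system without the bath is not enough by itself. The next example uses a photon-atom bound state of the kind found in \cite{JW90}.

\begin{example}
\label{ex:dark}
Take $\gamma=0$, no record, $d=3$ and $A=|0\rangle(\langle1|+\langle2|)$. Let $v(\omega)$ be smooth, nonzero and supported in $(1,2)$, and put $\theta=\langle v,\omega^{-1}v\rangle$. Let $H=\theta A^\dag A$, $\mathcal{L}_{\rm u}=\mathcal{D}[|0\rangle\langle2|]$ and
$$
V(t)=A\otimes a^\dag(e^{i\omega t}v)+A^\dag\otimes a(e^{i\omega t}v).
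$$
This coupling has the form in Section \ref{sec:model} with $n_{\rm b}=2$, and its correlations decay faster than any power. Without the bath every state relaxes to $|0\rangle$, since $|1\rangle$ is not an eigenvector of $H$. So both assumptions hold.

With the bath, $|0\rangle\otimes\Omega$ is still stationary. However, the vector $|1\rangle\otimes\Omega-|0\rangle\otimes a^\dag(\omega^{-1}v)\Omega$ is annihilated by the total Hamiltonian and by the jump operator. It is therefore fixed by the no-jump contraction semigroup. By the mean ergodic theorem, the amplitude for $|1\rangle\otimes\Omega$ to return to itself has a positive time average. The population of $|1\rangle$ does not tend to zero, and the conclusions of Theorems \ref{thm:fading} and \ref{thm:relax} fail.
\end{example}

Theorem \ref{thm:robust} also gives a guarantee for controller design. For a bounded cost $\mathcal{J}$ that is a functional of the record on $[0,T]$, and any $\theta>0$, the variational formula for relative entropy gives
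$$
\E\mathcal{J}\le\theta^{-1}\log\E^{C'}e^{\theta\mathcal{J}}+\varepsilon^2T/\theta.
$$
A risk-sensitive design on the approximate model, as in classical robust control \cite{PJD00}, thus bounds the true cost per unit time up to $\varepsilon^2/\theta$ on every horizon.

\section{Conclusion and future work}
\label{sec:conclusion}
For a system with a Gaussian bath and residual dephasing along the coupling operators, small errors in the bath correlation function preserve physical realizability of the filter. They also have a uniformly small effect on the time-averaged predicted signal under every homodyne feedback law. Under Assumptions \ref{as:decay} and \ref{as:mix}, the filter has fading memory at every coupling strength, and restarted finite-dimensional embeddings approximate it uniformly in time.

Several questions remain. The constants in Theorems \ref{thm:fading}--\ref{thm:relax} deteriorate rapidly as the coupling grows relative to $\gamma$. We do not know whether the rates or the condition $s>1/2$ are optimal, or whether the restarts are needed. Our results concern the conditional state and do not assert that the two-time kernel of \cite{Nurd25,Nurd26} decays. Filters with no unmonitored dephasing, photon counting records and non-Gaussian environments are also left for future work.

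\begin{thebibliography}{99}
\bibitem{BvH08} L. Bouten and R. van Handel, ``On the separation principle in quantum control,'' in {\em Quantum Stochastics and Information}, World Scientific, 2008.
\bibitem{BG09} A. Barchielli and M. Gregoratti, {\em Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case}, Springer, 2009.
\bibitem{TSHP18} D. Tamascelli, A. Smirne, S. F. Huelga and M. B. Plenio, ``Nonperturbative treatment of non-Markovian dynamics of open quantum systems,'' {\em Phys. Rev. Lett.} 120, 030402, 2018.
\bibitem{Nurd25} H. I. Nurdin, ``Physical reduced stochastic equations for continuously monitored non-Markovian quantum systems with a Markovian embedding,'' {\em IEEE Control Syst. Lett.} 9, 1009--1014, 2025.
\bibitem{Nurd26} H. I. Nurdin, ``Projection operator stochastic equations for non-Markovian quantum systems under continuous measurement-based feedback,'' arXiv:2606.31321, 2026.
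\bibitem{MSHP17} F. Mascherpa, A. Smirne, S. F. Huelga and M. B. Plenio, ``Open systems with error bounds: Spin-boson model with spectral density variations,'' {\em Phys. Rev. Lett.} 118, 100401, 2017.
\bibitem{LL24} K. Liu and J. Lu, ``Error bounds for open quantum systems with harmonic bosonic bath,'' arXiv:2408.04009, 2024.
\bibitem{HZPL24} Z. Huang, Y. Zhu, G. Park and L. Lin, ``Unified error bounds for perturbations of non-Markovian open quantum systems in Gaussian environments,'' arXiv:2411.08741, 2024.
\bibitem{JP96} V. Jak\v{s}i\'c and C.-A. Pillet, ``On a model for quantum friction III: Ergodic properties of the spin-boson system,'' {\em Commun. Math. Phys.} 178, 627--651, 1996.
\bibitem{DK13} W. De Roeck and A. Kupiainen, ``Approach to ground state and time-independent photon bound for massless spin-boson models,'' {\em Ann. Henri Poincar\'e} 14, 253--311, 2013.
\bibitem{vH09} R. van Handel, ``The stability of quantum Markov filters,'' {\em Infin. Dimens. Anal. Quantum Probab. Relat. Top.} 12, 153--172, 2009.
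\bibitem{Rouc11} P. Rouchon, ``Fidelity is a sub-martingale for discrete-time quantum filters,'' {\em IEEE Trans. Autom. Control} 56, 2743--2747, 2011.
\bibitem{SG02} J. T. Stockburger and H. Grabert, ``Exact $c$-number representation of non-Markovian quantum dissipation,'' {\em Phys. Rev. Lett.} 88, 170407, 2002.
\bibitem{DF14} L. Di\'osi and L. Ferialdi, ``General non-Markovian structure of Gaussian master and stochastic Schr\"odinger equations,'' {\em Phys. Rev. Lett.} 113, 200403, 2014.
\bibitem{LLLC23} S. Luo, N. Lambert, P. Liang and M. Cirio, ``Quantum-classical decomposition of Gaussian quantum environments: A stochastic pseudomode model,'' {\em PRX Quantum} 4, 030316, 2023.
\bibitem{KTM14} D. Kafri, J. M. Taylor and G. J. Milburn, ``A classical channel model for gravitational decoherence,'' {\em New J. Phys.} 16, 065020, 2014.
\bibitem{DKG12} R. Demkowicz-Dobrza\'nski, J. Ko{\l}ody\'nski and M. Gu\c{t}\u{a}, ``The elusive Heisenberg limit in quantum-enhanced metrology,'' {\em Nat. Commun.} 3, 1063, 2012.
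\bibitem{EMS01} W. E, J. C. Mattingly and Ya. Sinai, ``Gibbsian dynamics and ergodicity for the stochastically forced Navier-Stokes equation,'' {\em Commun. Math. Phys.} 224, 83--106, 2001.
\bibitem{JO03} A. Johansson and A. \"Oberg, ``Square summability of variations of $g$-functions and uniqueness of $g$-measures,'' {\em Math. Res. Lett.} 10, 587--601, 2003.
\bibitem{LK26} R. H. Leon and A. D. Kara, ``Discrete-time stochastic control beyond i.i.d. noise,'' arXiv:2611.14088, 2026.
\bibitem{Hits68} M. Hitsuda, ``Representation of Gaussian processes equivalent to Wiener process,'' {\em Osaka J. Math.} 5, 299--312, 1968.
\bibitem{Legg87} A. J. Leggett, S. Chakravarty, A. T. Dorsey, M. P. A. Fisher, A. Garg and W. Zwerger, ``Dynamics of the dissipative two-state system,'' {\em Rev. Mod. Phys.} 59, 1--85, 1987.
\bibitem{JW90} S. John and J. Wang, ``Quantum electrodynamics near a photonic band gap: Photon bound states and dressed atoms,'' {\em Phys. Rev. Lett.} 64, 2418, 1990.
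\bibitem{PJD00} I. R. Petersen, M. R. James and P. Dupuis, ``Minimax optimal control of stochastic uncertain systems with relative entropy constraints,'' {\em IEEE Trans. Autom. Control} 45, 398--412, 2000.
\end{thebibliography}

\end{document}
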